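# Curve Reconstruction when the Noise Grows with the Local Feature Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the reconstruction of a smooth closed plane curve of bounded length from $n$ locally uniform samples. Each sample is moved uniformly along the normal by at most $\delta f^\alpha$, where $f$ is the local feature size and $\min f=1$. For fixed $0<\alpha\le1$ and $0<\delta\le1/4$, and a large enough length bound, every algorithm has worst-case Hausdorff error $\Omega(n^{-3/4})$ and tangent error $\Omega(n^{-7/12})$. We match both bounds up to logarithmic factors, by a procedure that is not claimed to be efficient. The upper bounds also hold for constant amplitude ($\alpha=0$).

## 1 Introduction

In curve reconstruction from noisy samples, one is given random points near an unknown smooth closed curve $F$ and must return a polygon that is close to $F$ in position and in direction. The natural unit of length at $x\in F$ is the local feature size $f(x)$ of Amenta, Bern, and Eppstein [3], the distance from $x$ to the medial axis.

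Cheng, Funke, Golin, Kumar, Poon, and Ramos [6] gave the first guarantee for noise that does not shrink with the sample size $n$. They draw points with density proportional to $1/f$ and move them uniformly along the normal, with a constant unknown amplitude. Up to logarithmic factors, their position error is $O(n^{-1/8})$ and their tangent error is $O(n^{-1/48})$. In their conclusion they compare this model with that of Dey and Goswami [7], where the amplitude is proportional to $f$. The latter tolerates more noise where the features are large, but its amplitude has to decrease as the sampling becomes denser. Chazal and Lieutier [5] also allow noise proportional to $f$ and recover the topology. The geometric error bounds in these two papers tend to zero only when the noise does.

Sharper rates were later obtained in statistics. For uniform normal noise of constant amplitude, Genovese, Perone-Pacifico, Verdinelli, and Wasserman [10] state a Hausdorff error of $O((\ln n/n)^{2/3})$ for curves. This is the best bound that we know of for that noise and for curves of bounded reach. The same authors [11] treat noise supported on a disk of constant radius. Aamari and Levrard [1] obtain optimal rates for rapidly vanishing noise, and Aizenbud and Sober [2] estimate points and tangents from samples in a tube of constant width. None of these results gives a rate for a fixed amplitude that follows the feature size.

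We determine how far the guarantees of [6] can be improved by an algorithm that has the advantages of both models: the amplitude is independent of $n$, and it grows with $f$. For amplitude $\delta f^\alpha$ with $0<\alpha\le1$ and $0<\delta\le 1/4$, and curves of bounded length, the optimal exponents are $3/4$ for position and $7/12$ for tangents. The lower bound holds even if $\alpha$ and $\delta$ are known. The amplitude is then determined by the curve, but we show that it can be changed almost freely without visibly moving the curve.

The upper bound includes the model of [6], and it beats the exponent $2/3$. A lower bound of order $n^{-2/3}$ is stated in [10], but its proof takes the samples to be uniform in the tube. Normal perturbation gives a different density, with a factor that depends on the curvature. Our algorithm uses this factor, so that lower bound should be read as a statement about samples that are uniform in the tube.

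Several ingredients come from earlier work. The instability of the medial axis is well known [4], and we turn it into a way of prescribing $f$. Comparing two mixtures is a standard lower bound method [15]. The idea of estimating an integral of a support boundary by counting samples beyond an inner approximation, and the rates for that problem, are due to Korostelev and Tsybakov [13], Gayraud [9], and Reiß and Selk [14]. Our use of non-empty cells in normal coordinates follows [6], and Section 9.2 uses the level-set iteration of De Giorgi and Stampacchia [12].

Sections 2 and 3 give the model and the algorithm. Section 4 states the theorem and outlines its proof, and Section 5 collects basic facts. Sections 6 and 7 develop the lower bound, and Sections 8 and 9 the upper bound. Section 10 completes both proofs, and Section 11 lists what remains open.

## 2 Sampling and noise model

A *curve* is a simple closed $C^2$ curve in the plane. We write $\gamma(s)$ for its arclength parametrization, $T$ for the unit tangent, $N$ for $T$ rotated by $\pi/2$, and $\kappa$ for the curvature, so that $T'=\kappa N$. The point $\gamma(s)+zN(s)$ has *normal coordinates* $(s,z)$. The medial axis is the closure of the set of points that have two or more nearest points on the curve. Let $\mathcal F(\Lambda)$ be the set of curves with $\min f=1$ and length at most $\Lambda$. As in [6], no bound is placed on the variation of $\kappa$.

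Let $L=\int_F ds/f$. A sample is obtained by drawing $s$ with density $1/(Lf)$, and then drawing $z$ uniformly from $[-\delta f(s)^\alpha,\delta f(s)^\alpha]$. Samples are independent. The model of [6] is the case $\alpha=0$.

We measure position error by the Hausdorff distance $d_H$. For the *tangent error* $d_T$, regard a curve or polygon as the set of its pairs (point, tangent direction), with both edge directions included at a vertex. The distance between two pairs is the distance between the points plus the acute angle between the directions. Then $d_T$ is the Hausdorff distance between the two sets of pairs.

The algorithm works in a larger model. A *band* is a triple $(F,a,p)$ such that:

- $F$ is a curve with $f\ge1$ and length at most $\Lambda$.
- The amplitude $a(s)$ is 1-Lipschitz, $1/\Lambda\le a\le f/4$, and $(a^2/2)''\le1/2$ as a distribution.
- The probability density $p(s)$ is 1-Lipschitz, and $\Lambda^{-2}\le p\le1$.

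A sample from a band is obtained by drawing $s$ from $p$ and then a uniform point of the *normal segment* $|z|\le a(s)$. The union of these segments is the *region* $S_F$. The sample has density $\rho=p/(2a)$ with respect to $ds\,dz$, and hence density $\rho/(1-z\kappa)$ with respect to area. We usually name a band by its curve, and we write $P_F$ for its law.

## 3 Algorithm

The algorithm knows only $\Lambda$. It is specified by feasibility conditions, and we give no bound on its running time. Any measurable rule may be used to choose among feasible bands. If there are none, the output is arbitrary. Put

$$h=(\ln n/n)^{1/3},\qquad \eta=h^{1/3}.$$

The constants $C_0,\dots,C_4\ge1$ depend only on $\Lambda$, and are chosen sufficiently large in this order. Split the samples into groups $0,1,2,3$ of size $\lfloor n/4\rfloor$.

A *box* of a band $G$ is a set $\{s\in I,\ z-ua(s)\in J,\ |z|\le a(s)\}$, where $I$ is an arc, $J$ is an interval, and $u\in\{-1,0,1\}$. Let $\hat P$ be the empirical distribution of group 0. We call $G$ *consistent* if $S_G$ contains group 0 and every box $R$ of $G$ satisfies

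$$|\hat P(R)-P_G(R)|\le C_0\big(\sqrt{h^3P_G(R)}+h^3\big).\tag{1}$$

COARSE BAND: Choose a consistent band $G_0$, and set $B_0=C_1h^{3/2}$.

REFINED BAND: For $k=1,2,3$, obtain $G_k$ from $G_{k-1}$, $B_{k-1}$, and group $k$ as described below. Set $B_k=C_4h^{1/4}B_{k-1}$.

OUTPUT: Return a polygon inscribed in $G_3$ whose consecutive vertices are at most $h^2$ apart along $G_3$.

We now describe one refinement, with input $G$ and $B$. All coordinates and functions belong to $G$. Let $a'$ be the right derivative of $a$, and put

$$v=aa',\qquad \nu=ds-dv.$$

Since $dv\le ds/2$, the measure $\nu$ is at least $ds/2$. Its total mass is the length of $G$.

Cut $G$ at *cut-points* $s_j$ into arcs $I_j=[s_j,s_{j+1})$ of equal length $H\in[h^{7/6},2h^{7/6}]$. The points with $s\in I_j$ form *slab* $j$. Let $a_j,a_j',\rho_j$ be the values at $s_j$, and let $\kappa_j$ be the average of $\kappa$ over $I_j$. For $s\in I_j$ define

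$$K(s)=\int_{s_j}^s(\kappa-\kappa_j),\qquad \lambda^\pm=1\pm a_j\kappa_j,\qquad \omega=\lambda^+\lambda^-,$$

$$m_j=B+h\,\nu([s_j-10h,s_j+10h]).$$

Thus $K$ vanishes at all cut-points, and $7/8\le\omega\le1$ for large $n$. Let $\sigma^\pm$ be the indicator of $\pm z>a(s)-C_2m_j$. Let $\chi^\pm$ and $\chi^0$ be the indicators of the three *layers* $a_j-2\eta\le\pm z\le a_j-\eta$ and $|z|\le\eta/2$. Define $Y_j$ to be zero outside slab $j$, and inside it let

$$Y_j=\frac1{2\rho_j}\Big[\omega(\sigma^+-\sigma^-)+\frac{a_ja_j'K(s)}{\eta}\big(\lambda^+\chi^++\lambda^-\chi^--2\chi^0\big)\Big].\tag{2}$$

Let $I$ be a union of consecutive arcs $I_j$, possibly all of $G$. Let $I^*$ be its closed $10h$-neighborhood along $G$, and let $\bar Y_I$ be the average of $\sum_{I_j\subseteq I}Y_j$ over the current group. We will see that the curve of every consistent band is a graph $z=b(s)$ over $G$. The refinement returns a consistent band whose function $b$ satisfies, for every such $I$,

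$$\Big|\bar Y_I-\int_I(\omega b+vb')\,ds\Big|\le C_3\Big(\sqrt{h^3B\,\nu(I^*)}+\eta B\,\nu(I^*)\Big).\tag{3}$$

## 4 Overview of analysis

**Main Theorem.** *There is an absolute constant $\Lambda_0$ such that the following hold for each fixed $\Lambda\ge\Lambda_0$.*

*(i) Fix $0<\alpha\le1$ and $0<\delta\le1/4$. There is $c>0$ with the following property. For all sufficiently large $n$ and every algorithm, even a randomized one that knows $\alpha$ and $\delta$, there is a $C^\infty$ curve $F\in\mathcal F(\Lambda)$ on which the output has Hausdorff error at least $cn^{-3/4}$ with probability at least $1/3$. The same holds for the tangent error with $cn^{-7/12}$.*

*(ii) For sufficiently large $n$, every $F\in\mathcal F(\Lambda)$, $0\le\alpha\le1$, and $1/\Lambda\le\delta\le1/4$, with probability at least $1-1/n$ our algorithm returns a simple closed polygon $\hat F$ such that*

$$d_H(\hat F,F)=O\big((\ln n/n)^{3/4}\big),\qquad d_T(\hat F,F)=O\big((\ln n/n)^{7/12}\big).$$

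*The constants depend only on $\Lambda$. The same conclusion holds for samples from any band.*

A fixed $\delta<1/\Lambda$ is handled by running the algorithm with $1/\delta$ in place of $\Lambda$.

To see where the exponents come from, add a bump of height $\varepsilon$ and width $w$ to a straight piece of $F$. The samples can reveal the bump in two ways. First, its curvature changes the factor $1/(1-z\kappa)$, which is detectable when $n\varepsilon^2/w^3$ is large. Second, it shifts the two sides of the region.

We mask the shift by a random amplitude that varies by $n^{-2/3}$ over distances $n^{-1/3}$. Each of the $wn^{1/3}$ pieces under the bump then contributes only about $(\varepsilon n^{2/3})^2$ to the information, for a total of $\varepsilon^2wn^{5/3}$. Both quantities are of constant order when $w=n^{-1/6}$ and $\varepsilon=n^{-3/4}$. To produce the random amplitude we must control $f$. We do so with much smaller bumps, which plant branches of the medial axis at chosen places.

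The upper bound uses the same two sources of information. Box counts force the angle between two consistent curves to grow slowly away from its zeros. Counts near the two sides measure the offset $b$ between the curves. However, where the amplitude varies, turning the normal segments also moves the sides, so these counts measure roughly $b+vb'$. The coefficient of $b'$ also depends on the fine oscillations of $\kappa$, and the layers in (2) cancel this dependence. Finally, the one-sided bound on $dv$, which comes from $f$ being a distance function, lets us recover $b$ from integrals of $\omega b+vb'$.

## 5 Notations and preliminaries

We assume throughout that $n$ is sufficiently large. We write $x\lesssim y$ for $x=O(y)$, and $x\asymp y$ if also $y\lesssim x$. Hidden constants depend only on $\Lambda$, except in the lower bound, where they may depend on $\alpha$ and $\delta$. Total variation distance is denoted by TV.

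We use three standard geometric facts [3, 8].

- **(G1)** If the segment from $x\in F$ to $x+zN(x)$ avoids the medial axis, then $x$ is the unique point of $F$ nearest to $x+zN(x)$, and $z\kappa(x)\le1$. Hence $|\kappa|\le1/f$, and a point of $F$ at distance $d$ from $x$ is within $d^2/(2f(x))$ of the tangent at $x$.
- **(G2)** A closed disk that avoids the medial axis meets $F$ in a connected set.
- **(G3)** The quantity $\min f$ is lower semicontinuous under diffeomorphisms of the plane that tend to the identity in $C^2$.

Where $|z|<f/2$, the normal coordinates are $C^1$, with

$$\nabla z=N,\qquad \nabla s=T/(1-z\kappa).\tag{4}$$

These gradients have norms at most 1 and 2. It follows that $|z|<f/2$ at every point within distance $1/10$ of the region $S_F$ of a band, and that at such a point

$$|z|-a(s)\le3\operatorname{dist}(\cdot,S_F).\tag{5}$$

For $n$ independent samples from densities $p$ and $q$, TV is at most $\sqrt n\,\|\sqrt p-\sqrt q\|_2$ [15]. We use Bernstein's inequality in the following form. If $Y=O(1)$, then with probability at least $1-n^{-10}$ its average over a group is within $O(\sqrt{h^3\,\mathrm EY^2}+h^3)$ of $\mathrm EY$.

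The next two lemmas are proved in the appendix.

**Lemma 5.1** *Under the assumptions of part (ii), $(F,\delta f^\alpha,1/(Lf))$ is a band. This remains true with the uniform density in place of $1/(Lf)$.*

**Lemma 5.2** *The band that generates the samples is consistent with probability at least $1-n^{-2}$.*

## 6 Prescribing the local feature size

**Lemma 6.1** *Let $F$ be a $C^\infty$ curve with $f\ge100$. Let $g$ be a $C^2$ function of arclength with $1\le g\le2$ and $|g'|,|g''|\le1/10$. There are $C^\infty$ curves $\gamma+\beta_kN$ such that $\beta_k\to0$ in $C^1$, the length of the support of $\beta_k$ tends to zero, and the local feature size $f_k(s)$ tends to $g(s)$ uniformly.*

*Proof.* We first choose the points to be added to the medial axis. Put

$$q(s)=\gamma(s)-gg'\,T+g\sqrt{1-g'^2}\,N.$$

Fix $s$, let $q=q(s)$, and consider $D(u)=\|\gamma(u)-q\|^2-g(u)^2$. Then $D(s)=D'(s)=0$. By (G2), the points of $F$ within distance 3 of $q$ form one arc. On it,

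$$D''/2=1+\kappa(\gamma-q)\cdot N-g'^2-gg''\ge1-0.03-0.01-0.2>0.$$

Off this arc, $D>0$ because $g\le2$. Therefore

$$\|\gamma(u)-q(s)\|\ge g(u)\quad\text{for all }u,\text{ with equality at }u=s.\tag{6}$$

In particular $q=\gamma(u_0)+rN(u_0)$, where $\gamma(u_0)$ is the point of $F$ nearest to $q$ and $1\le r\le2$. The sign of $r$ is positive because $q$ lies in the tangent disk of radius 100 on the side $N$ of $\gamma(s)$. Call $u_0$ the *foot* of $q$, and call $\{\gamma(u_0)+zN(u_0):r\le z\le3\}$ its *spike*.

A point of $F$ within distance 2 of the spike is within 5 of $\gamma(u_0)$. By (G1), it is within $1/8$ of the tangent there, so its distance to the points of the spike increases strictly with $z$. Hence the inequality in (6) holds for every point of the spike, and strictly except at the tip $q$. This also shows that distinct points $q(s)$ have distinct feet.

Fix $\tau>0$ and take the points $q(s)$ for a finite $\tau$-dense set of parameters. Denote the distinct ones by $q_i$, with feet $u_i$ and heights $r_i$. Choose a compactly supported $C^\infty$ function $\psi$ with $\psi''(0)=1$ and $-1/10\le\psi''\le1$. For instance, let $\psi''$ be even with integral zero, consisting of a narrow peak and two shallow troughs. Put

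$$\beta_k(u)=\sum_i\big(1/r_i-\kappa(u_i)\big)\,k^{-2}\psi\big(k(u-u_i)\big).$$

The curve $F_k$ given by $\gamma+\beta_kN$ has curvature $\kappa_k=\kappa+\beta_k''+o(1)$, uniformly. So $\kappa_k(u_i)\to1/r_i$. Along parameters that tend to $u_i$, all limit values of $\kappa_k$ lie in $[-1/5,1/r_i]$. Along parameters that tend to any other point, they lie in $[-1/100,1/100]$.

Suppose that medial axis points of a subsequence of the $F_k$ tend to a point $y=\gamma(u)+zN(u)$ with $|z|\le3$. We may assume that each has two nearest points on $F_k$, and both of these tend to $\gamma(u)$. On the short arc between them, the distance to the medial axis point has an interior local maximum. There the medial axis point lies on the normal, at a signed height $z_k$ with $z_k\kappa_k\ge1$. Since $z_k\to z$, the curvature limits above force $u=u_i$ and $z\ge r_i$ for some $i$. Thus $y$ lies on a spike, and $f_k\ge g-o(1)$ uniformly.

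Conversely, by (G1) the medial axis of $F_k$ meets the segment from the point with parameter $u_i$ to its center of curvature. These segments converge to the segment from $\gamma(u_i)$ to $q_i$, which meets the spikes only at $q_i$. So $q_i$ is a limit of medial axis points, and $f_k\le g+2\tau+o(1)$ uniformly. Letting $\tau\to0$ and taking a diagonal sequence proves the lemma. ◻

**Lemma 6.2** *In Lemma 6.1, suppose also that $\min g=1$ and that $F$ has length less than $\Lambda$. Let $P$ be the law of a sample from $F$ with density proportional to $1/g$ and amplitude $\delta g^\alpha$. There are $C^\infty$ curves in $\mathcal F(\Lambda)$ that tend to $F$ in $d_H$ and $d_T$, and whose sample laws tend to $P$ in TV.*

*Proof.* The density of the parameter $s$ of a sample from $F_k$ converges uniformly to its density under $P$. Outside the support of $\beta_k$, the normal segments of $F_k$ have the same midpoints and directions as those of $F$, and their half-lengths tend uniformly to $\delta g^\alpha$. So the laws converge in TV.

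Now dilate $F_k$ by $1/\min f_k$, which tends to 1. The result lies in $\mathcal F(\Lambda)$. Its law is obtained by multiplying the half-lengths by a factor tending to 1 and then dilating the plane. Neither operation affects the limit, because $P$ has a density and dilation is continuous in $L^1$. ◻

## 7 Indistinguishable curves

Fix a $C^\infty$ curve $F_0$ that has $f\ge200$ and contains $[-2,2]\times\{0\}$. Let $\Lambda_0$ be its length plus 1. Fix a $C^\infty$ function $\Psi$ supported in $[-1,1]$ with $0\le\Psi\le\Psi(0)=1$. For a small constant $c_1>0$, put

$$w=n^{-1/6},\qquad \varepsilon=c_1n^{-3/4},\qquad b(x)=\varepsilon\Psi(x/w).$$

Obtain $F_1$ by replacing the segment with the graph of $b$. Since $b''=O(n^{-5/12})$, (G3) gives $f\ge100$ on $F_1$.

Fix a $C^\infty$ function $\varphi\ge0$ supported in $[-1,1]$ whose integer translates sum to 1. Let $\varphi_j(x)=\varphi(n^{1/3}x-j)$ for $|j|\le wn^{1/3}+1$. There are $J=O(n^{1/6})$ such functions, and at each $x\in[-w,w]$ one of them is at least $1/2$. For $\xi\in[0,1]^J$ put

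$$a_\xi(x)=\delta+A\sum_j\xi_j\varphi_j(x),\qquad A=c_0n^{-2/3},\qquad g_\xi=(a_\xi/\delta)^{1/\alpha}.$$

This is where we need $\alpha>0$. Extend $g_\xi$ by 1 to the rest of either curve. We fix $c_0=c_0(\alpha,\delta)>0$ so small that every $g_\xi$ satisfies the hypotheses of Lemma 6.2 on both curves. For $t\in\{0,1\}$, let $P_{t,\xi}$ be the resulting limit law for $F_t$ and $g_\xi$. Hidden constants in this section do not depend on $c_1$.

### 7.1 Reduction to a vertical shift

For $t\in[0,1]$, consider the measure that equals area on

$$\{|x|\le1,\ |y-tb(x)|\le a_\xi(x)\},$$

and equals $ds\,dz$ on $|z|\le\delta$ along the rest of $F_0$. Its mass is

$$Z_\xi=2\delta\operatorname{length}(F_0)+\frac{2c_0}n\sum_j\xi_j,$$

which does not depend on $t$. Let $Q_{t,\xi}$ be this measure divided by $Z_\xi$.

**Lemma 7.1** *For $t\in\{0,1\}$, $\mathrm{TV}(P_{t,\xi}^n,Q_{t,\xi}^n)\le O(c_1)+o(1)$, uniformly in $\xi$.*

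*Proof.* Up to normalization, $P_{t,\xi}$ has area density $g_\xi^{-1-\alpha}/(1-z\kappa)$. It agrees with the measure above except over $|x|\le3w$. On the common support, the two densities differ by $O(n^{-2/3}+\varepsilon/w^2)$.

The normal segment at $x$ ends at the points $(x\mp a_\xi\sin\theta,\ tb\pm a_\xi\cos\theta)$, where $\tan\theta=tb'=O(n^{-7/12})$. Since $a_\xi'=O(n^{-1/3})$, these points are within vertical distance $O(n^{-11/12})$ of the graphs of $tb\pm a_\xi$. They lie on these graphs when $|x|\ge w$. So the two supports differ in area $O(n^{-13/12})$.

The squared $L^2$ distance between the square roots of the densities is therefore

$$O\big(wn^{-4/3}+\varepsilon^2/w^3+n^{-13/12}\big)=O(c_1^2/n)+o(1/n).$$

Normalizing costs at most a constant factor, since the masses are bounded below. ◻

### 7.2 Random amplitude

Let $\pi$ be the product law on $[0,1]^J$ in which each coordinate has density $3(1-\xi_j)^2$. Draw $\xi$ from the law $\Pi$ proportional to $Z_\xi^n\,\pi$. Changing one coordinate changes $Z_\xi^n$ by a bounded factor. So under $\Pi$ each $\xi_j$ has density $O((1-\xi_j)^2)$, and

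$$\mathrm E\,(1-\xi_j)^{-2}=O(1).\tag{7}$$

Let $M_t=\int Q_{t,\xi}^n\,d\Pi(\xi)$.

**Lemma 7.2** $\mathrm{TV}(M_0,M_1)=O(c_1)$.

*Proof.* For each sample $(x_i,y_i)$ in $[-1,1]^2$, let $z_i$ and $e_i$ be the absolute value and the sign of $y_i-tb(x_i)$. The factor $Z_\xi^n$ cancels the normalization. Hence, with respect to a measure that does not depend on $t$, the density of $M_t$ is a constant times

$$V=\pi\{\xi:\ a_\xi(x_i)\ge z_i\text{ for all these }i\}.$$

Given the samples, $\xi$ has the law $\pi$ conditioned on the same constraints.

Call $i$ *active* if $|x_i|\le w$. Only the active $z_i$ depend on $t$. To each active $i$ assign an index $j=j(x_i)$ with $\varphi_j(x_i)\ge1/2$. If the other coordinates of $\xi$ are fixed, the constraints that involve $\xi_j$ read $\xi_j\ge\tau_j$, where

$$\tau_j=\max_{l:\,\varphi_j(x_l)>0}\ \frac{z_l-\delta-A\sum_{k\ne j}\xi_k\varphi_k(x_l)}{A\varphi_j(x_l)}.$$

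So $V$ is the integral of $S(\tau_j)$ over those values of the other coordinates that satisfy the remaining constraints. Here $S(\tau)=(1-\tau)^3$ on $[0,1]$, extended by 1 on the left and by 0 on the right. In particular, $V$ is Lipschitz in the active $z_i$, and thus differentiable in them almost everywhere.

Let $E_i$ be the event that $i$ is the unique maximizer in $\tau_j$. The left derivative of $\tau_j$ in $z_i$ is at most $2/A$ on $E_i$, and it is zero otherwise. We also have $|S'|\le3S/(1-\tau)$ for $\tau<1$, and $\tau_j\le\xi_j$ under the conditional law. Taking left derivatives under the integral gives

$$\frac{|\partial_iV|}V\le\frac6A\,\mathrm E\Big[\frac{\mathbf 1_{E_i}}{1-\xi_j}\ \Big|\ \text{samples}\Big].$$

The events $E_i$ that belong to one $j$ are disjoint. By Jensen's inequality and (7),

$$\mathrm E\sum_{i\text{ active}}(\partial_iV/V)^2=O(J/A^2).$$

Under $M_t$, the signs $e_i$ are independent and fair given all $x_i$ and $z_i$, because $V$ does not depend on them. Since $\frac d{dt}\ln V=-\sum_ie_ib(x_i)\,\partial_iV/V$, the cross terms in its square have mean zero. Therefore

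$$\mathrm E\Big(\frac d{dt}\ln V\Big)^2=O(\varepsilon^2J/A^2)=O\big(c_1^2\,n^{-3/2+1/6+4/3}\big)=O(c_1^2).$$

Finally, $V$ is Lipschitz in $t$, and its derivative vanishes almost everywhere on $\{V=0\}$. Hence $\mathrm{TV}(M_0,M_1)\le\int_0^1\mathrm E\,|\frac d{dt}\ln V|\,dt=O(c_1)$. ◻

## 8 Coarse band

In this section $F$ and $G$ are any two consistent bands, and all statements are deterministic. We use two consequences of (1).

- **(B1)** A box of either band whose probability exceeds a suitable constant times $h^3$ contains a sample of group 0. That sample lies in both regions.
- **(B2)** Suppose that a box of one band lies inside a box of the other, and that both have probability $O(\ell)$ with $\ell\ge h$. Then the probability of the inner box exceeds that of the outer box by at most $O(\sqrt{h^3\ell})$. Each probability is taken in the band that owns the box.

### 8.1 Position

**Lemma 8.1** *We have $d_H(S_F,S_G)=O(h^{3/2})$ and $d_H(F,G)=O(h^{3/2})$. The curve $F$ is a $C^1$ graph $z=b(s)$ in the normal coordinates of $G$. The signed angle $\theta(s)$ from the tangent of $G$ to that of $F$ is $O(h^{3/4})$, and it is $O(1)$-Lipschitz.*

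*Proof.* By (B1), every point of either region lies in a box of diameter $O(h^{3/2})$ that meets the other region. So $d_H(S_F,S_G)\le r$ for some $r\asymp h^{3/2}$.

Let $y\in G$ be farthest from $F$, at distance $d>0$, and let $x\in F$ be its nearest point. The line $xy$ is normal to both curves. Give $x$ coordinate 0 and $y$ coordinate $d$ on this line. The two normal segments are then $[-a_F,a_F]$ and $[d-a_G,d+a_G]$.

By (5), $d\le a_F+3r$, and the point $a_F+4r$ is not in $S_G$. Thus $d+a_G<a_F+4r$. Likewise, the point $d-a_G-4r$ is not in $S_F$. It lies below $a_F$, so $d-a_G-4r<-a_F$. Adding the two inequalities gives $d<4r$. The same holds with the curves exchanged.

Along $F$, the coordinate $z$ of $G$ is $O(h^{3/2})$, and by (4) its derivative is $O(1)$-Lipschitz. So this derivative is $O(h^{3/4})$, and $s$ is strictly monotone along $F$. A simple closed curve in an annulus winds at most once, so $F$ is a graph. The Lipschitz bound holds because both curvatures are bounded. ◻

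From now on we parametrize both curves by the arclength $s$ of $G$. The symbols $a,\rho,\kappa,\nu$ refer to $G$, and $a_F,\rho_F$ refer to $F$. We have $b'=(1-b\kappa)\tan\theta$, and the arclength element of $F$ is $(1+O(h^{3/2}))\,ds$. Let $(s_r,z_r)$ be the $G$-coordinates of the point at signed height $r$ on the normal segment of $F$ with parameter $s$.

**Lemma 8.2** *We have $dz_r/dr=1+O(\theta^2)$ and $ds_r/dr=-k\theta$, where $k\asymp1$ is positive. For fixed $r$, the map $s\mapsto s_r$ is increasing. Moreover,*

$$s_r-s-z_r\int_s^{s_r}\kappa=-r\theta+O(|\theta|^3).\tag{8}$$

*Proof.* Let $\vartheta=\theta-\int_s^{s_r}\kappa$, which is the angle from $N(s_r)$ to the segment. By (4),

$$\frac{dz_r}{dr}=\cos\vartheta,\qquad \frac{ds_r}{dr}=-\frac{\sin\vartheta}{1-z_r\kappa},\qquad \frac{d\vartheta}{dr}=-\kappa\frac{ds_r}{dr}.$$

Thus $|d\vartheta/dr|\le2|\vartheta|$, so $\vartheta$ keeps the sign and the order of magnitude of $\theta$. This proves the first claim. The curve parallel to $F$ at height $r$ makes the small angle $\vartheta$ with $T(s_r)$, which gives the second. Finally,

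$$\frac d{dr}(s_r+z_r\vartheta)=\vartheta\cos\vartheta-\sin\vartheta=O(|\theta|^3).$$

Integrating and using $z_r-b=r+O(\theta^2)$ gives (8). ◻

### 8.2 Angle

**Lemma 8.3** *On every arc of length $\ell\in[h,1]$,*

$$\max|\theta|\lesssim\min|\theta|+\sqrt{h^3\ell}.$$

*Moreover, $\theta=O(h^{3/2})$ and $\rho_F/\rho=1+O(h^{1/2})$ everywhere.*

*Proof.* Take $s_1<s_2$ in the arc, and write $\theta_i=\theta(s_i)$. By symmetry it suffices to bound $\theta_2$ in terms of $|\theta_1|$ when $\theta_2>0$. We may assume that $|\theta_1|$ is at most a small constant times $s_2-s_1$, since otherwise the Lipschitz bound suffices. Then $\theta_2=O(s_2-s_1)$.

Put $a_0=1/(2\Lambda)$. Let $R^\pm$ be the box of $F$ with parameters in $[s_1,s_2]$ and $\pm r\in[a_0/2,a_0]$. These two boxes have equal probability. By Lemma 8.2, for a large $C$ and a small $c>0$, the box $R^+$ lies inside the box of $G$ given by

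$$s\in[s_1-C|\theta_1|,\ s_2-c\theta_2],\qquad z\in[a_0/2-Ch^{3/2},\ a_0+Ch^{3/2}].$$

Similarly, $R^-$ contains the box of $G$ given by

$$s\in[s_1+C|\theta_1|,\ s_2+c\theta_2],\qquad -z\in[a_0/2+Ch^{3/2},\ a_0-Ch^{3/2}].$$

Indeed, a point of this last box has distance between $a_0/2$ and $a_0$ from $F$ by Lemma 8.1, and the monotonicity of $s\mapsto s_r$ places its parameter in $[s_1,s_2]$.

The probability of the second box of $G$ exceeds that of the first by at least $\Omega(\theta_2)-O(|\theta_1|+h^{3/2}\ell)$. By (B2), it exceeds it by at most $O(\sqrt{h^3\ell})$. This proves the inequality.

The angle vanishes where $b$ is largest, so chaining $O(1)$ arcs gives $\theta=O(h^{3/2})$. Lastly, take the box of $F$ with $|r|\le a_0$ over an arc of length $h$. It lies between two boxes of $G$ with sides $h+O(h^{3/2})$ and $2a_0+O(h^{3/2})$. Since $\rho$ and $\rho_F$ are $O(1)$-Lipschitz, (B2) gives the bound on their ratio. ◻

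### 8.3 Amplitude

Let $\Delta=a_F-a$. Let $(s^\pm,z^\pm)$ be the two ends of the normal segment of $F$ with parameter $s$. Define the *overshoots* $o^\pm(s)=\pm z^\pm-a(s^\pm)$.

**Lemma 8.4** *Suppose that $|b|\le B$ and $h^2\le B\le h$. Fix $s_0$, and put $m=B+h\,\nu([s_0-10h,s_0+10h])$. For $|s-s_0|\le h$, each of $\Delta(s)$, $a'(s_0)\theta(s)$, and $o^\pm(s)$ is $O(m)$.*

*Proof.* Since $|dv|\le3\nu$, we have

$$|a'(s)-a'(s_0)|=O(m/h)\qquad\text{for }|s-s_0|\le10h.\tag{9}$$

On $W=[s_0-8h,s_0+8h]$, Lemmas 8.2 and 8.3 then give

$$o^\pm=\Delta\pm k^\pm a'(s_0)\theta+O(m),\tag{10}$$

where $k^\pm\asymp1$ are positive.

We claim that every arc of length $3h$ contains an *upper contact*, that is, a parameter with $o^+=O(h^2)$. Over the middle third of the arc, take the box of depth $Ch^2$ along the upper side of each band. By (B1), both boxes contain samples. The sample in the box of $F$ lies in $S_G$, so its segment has $o^+\le O(h^2)$. The sample in the box of $G$ lies on a segment of $F$ whose parameter is in the arc. Since $z-a(s)$ increases along this segment, it has $o^+\ge-Ch^2$. Continuity proves the claim. *Lower contacts*, where $o^-=O(h^2)$, exist in the same way.

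Next, $\Delta$ is within $O(m)$ of a concave function on $W$. Indeed, by (9), $a$ is within $O(m)$ of an affine function. Also $a_F''\le\Lambda/2$ with respect to the arclength of $F$, and on $W$ this arclength differs from a translate of $s$ by $O(h^{5/2})$.

Let $Q=\max_W|a'(s_0)\theta|$, and suppose that $Q/m$ exceeds a large constant. Then $\max_W|\theta|/h^2$ is large too. By Lemma 8.3, $a'(s_0)\theta$ has constant sign and size $\Omega(Q)$ on $W$. By (10), $\Delta\ge cQ$ at contacts of one kind and $\Delta\le-cQ$ at contacts of the other kind. Three contacts in the order high, low, high now contradict near-concavity. Hence $Q=O(m)$.

By (10), $\Delta=O(m)$ at all contacts in $W$. Choose two contacts on each side of $s_0$, at distances in $[h,4h]$ and $[5h,8h]$. On $[s_0-h,s_0+h]$, near-concavity bounds $\Delta$ from below by interpolation and from above by extrapolation. So $\Delta=O(m)$ there, and (10) bounds $o^\pm$. ◻

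We choose $C_2$ so that this lemma gives $|o^\pm|\le C_2m$.

## 9 Refined band

Consider one refinement, and condition on the earlier groups. Throughout this section we assume that the true band $F$ is consistent, and that its graph function over $G$ satisfies $|b|\le B$, where $h^2\le B\le h$.

### 9.1 Counts in a slab

**Lemma 9.1** *For a fresh sample from $F$, we have $Y_j=O(1)$, $\mathrm EY_j^2=O(Hm_j)$, and*

$$\mathrm EY_j=\int_{I_j}(\omega b+vb')\,ds+O(\eta Hm_j).$$

*Proof.* Write $m=m_j$, and note that $h^2\le m=O(h)$. Let $\Phi(s)$ be the integral of $Y_j$ along the normal segment of $F$ with parameter $s$. If this segment meets slab $j$, then $s$ is within $O(h^{3/2})$ of $I_j$. So Lemma 8.4 applies to it with $s_0=s_j$.

Suppose first that the segment lies wholly in the slab. Put $D^\pm=s^\pm-s$ and $K^\pm=K(s^\pm)-K(s)$. Both are $O(|\theta|)$. By Lemma 8.2, the part of the segment on which $\sigma^\pm=1$ has length $(o^\pm+C_2m)(1+O(h^{3/2}))$. By (9),

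$$o^\pm=\Delta\pm b-a_j'D^\pm+O(h^{1/2}m).$$

Since $z^\pm=\pm a_j+O(h)$, the segment crosses each layer completely, in length $\eta(1+O(h^3))$. In the three layers, $s_r$ is within $O(\eta|\theta|)$ of $s^+$, $s^-$, and $s$, respectively. The function $K$ is $O(1)$-Lipschitz, $a_j'\theta=O(m)$, and $\lambda^++\lambda^-=2$. Hence

$$\begin{aligned}2\rho_j\Phi&=\omega\big(2b-a_j'(D^+-D^-)\big)+a_ja_j'(\lambda^+K^++\lambda^-K^-)+O(\eta m)\\&=2\omega b-a_j'\lambda^+(\lambda^-D^+-a_jK^+)+a_j'\lambda^-(\lambda^+D^-+a_jK^-)+O(\eta m).\end{aligned}$$

Now $\int_s^{s^\pm}\kappa=\kappa_jD^\pm+K^\pm$ and $a_F=a_j+O(h)$. So (8), applied at the two ends, gives

$$\lambda^-D^+-a_jK^+=-a_j\theta+O(h|\theta|),\qquad \lambda^+D^-+a_jK^-=a_j\theta+O(h|\theta|).$$

Thus $\rho_j\Phi=\omega b+a_ja_j'\theta+O(\eta m)$. On all of $I_j$ we have $b'=\theta+O(h^3)$ and $v=a_ja_j'+O(m/h)$. It follows that $\omega b+vb'=O(m)$ on $I_j$, and that

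$$\rho_j\Phi=\omega b+vb'+O(\eta m).\tag{11}$$

Suppose next that the segment meets the slab but does not lie in it. Then it reaches an end of $I_j$, where $K$ vanishes. So $K=O(|\theta|)$ along the segment, and $\Phi=O(m)$. The parameters of such segments have total length $O(h^{3/2})=O(\eta H)$.

By Lemma 8.3, $\mathrm EY_j=\int(1+O(h^{1/2}))\,\rho_j\Phi\,ds$. Together with (11), this gives the formula for the mean.

The first term in (2) is $O(1)$, and it is nonzero with probability $O(Hm)$. The second is $O(H/\eta)$, and it is nonzero with probability $O(H\eta)$. Since $H^2/\eta=O(h^2)$, the other two bounds follow. ◻

**Lemma 9.2** *With probability at least $1-n^{-2}$, the true band satisfies (3) for all $I$.*

*Proof.* Each point lies in $O(h/H)$ of the intervals $[s_j-10h,s_j+10h]$. Therefore

$$\sum_{I_j\subseteq I}Hm_j\lesssim B\operatorname{length}(I)+h^2\nu(I^*)\lesssim B\nu(I^*).$$

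The functions $Y_j$ have disjoint supports, so their second moments add. Apply Lemma 9.1 and Bernstein's inequality to each of the $O(n^2)$ arcs $I$. The additive term $h^3$ is absorbed, because $B\nu(I^*)\ge h^3$. ◻

### 9.2 Pointwise convergence

**Lemma 9.3** *If $F$ and a consistent band $G'$ both satisfy (3) for all $I$, then $d_H(F,G')=O(h^{1/4}B)$.*

*Proof.* Let $e$ be the difference of their graph functions over $G$. After changing its sign if necessary, $\max|e|=e(s_0)$ for some $s_0$. It suffices to bound $e(s_0)$.

We first show that the maximum is wide. The points of $F$ and $G'$ over $s$ are joined by a segment of length $O(h^{3/2})$, which makes an angle $O(h^{3/2})$ with the normal of $G'$. By (4), the projection of the first point onto $G'$ is within $O(h^3)$ of the second. So $e'(s)$ equals, up to sign and an error $O(h^3)$, the angle of $F$ over $G'$ at this projection. Since $e'(s_0)=0$, Lemma 8.3 for the pair $F,G'$ gives $e'=O(h^{7/4})$ on $|s-s_0|\le h^{1/2}$. On this arc we therefore have

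$$e>t_0:=e(s_0)-Ch^{9/4}.$$

For $t<e(s_0)$, let $U_t$ be the component of $\{e>t\}$ that contains $s_0$, and put $\mu(t)=\nu(U_t)$. We have shown that $\mu(t_0)\ge h^{1/2}$. Since $e'=O(h^{3/2})$ everywhere, there is $\zeta\asymp h^{5/2}$ such that $e$ varies by less than $\zeta$ over any distance $12h$. Note that $\zeta\le\eta B$.

CLAIM 1. *If $t\ge0$, $d\ge\zeta$, and $t+d<e(s_0)$, then*

$$d\,\mu(t+d)\lesssim\sqrt{h^3B\,\mu(t-\zeta)}+\eta B\,\mu(t-\zeta).$$

*Proof of the claim.* Take the maximal run of consecutive cut-points around $s_0$ at which $e>t$. If it contains all cut-points, let $I$ be all of $G$.

Otherwise, let $x$ be the last cut-point of the run and $x'$ the next one. End $I$ at $x$ if $v(x)\ge0$, and at $x'$ if $v(x)<0$. In the second case $v(x')\le H/2$ and $-\zeta\le e(x')-t\le0$. In both cases, $v(e-t)\ge-H\zeta$ at the right end of $I$. Choose the left end symmetrically, so that $v(e-t)\le H\zeta$ there.

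By construction, $U_{t+d}\subseteq I$ and $I^*\subseteq U_{t-\zeta}$. Integration by parts gives

$$\int_I(\omega e+ve')\,ds=t\int_I\omega\,ds+\big[v(e-t)\big]_{\partial I}+\int_I(e-t)(\omega\,ds-dv).$$

The measure $\omega\,ds-dv$ lies between $3\nu/4$ and $\nu$. So the right side is at least

$$\tfrac34\,d\,\mu(t+d)-\zeta\mu(t-\zeta)-2H\zeta.$$

The left side is at most twice the right side of (3). The claim follows, since $H\le\nu(I^*)\le\mu(t-\zeta)$ and $\zeta\le\eta B$. ◻

For a large constant $C'$, put

$$d_k=C'\big(2^{-k}h^{5/4}\sqrt B+\eta B\big),\qquad t_{k+1}=t_k-d_k-\zeta.$$

Suppose that $\mu(t_k)\ge4^kh^{1/2}$ and $t_{k+1}\ge0$. Then $\mu(t_{k+1})\ge4^{k+1}h^{1/2}$. Otherwise Claim 1, with $t=t_{k+1}+\zeta$ and $d=d_k$, would give $d_k\lesssim2^{-k}h^{5/4}\sqrt B+\eta B$ with a constant independent of $C'$.

Since $\mu\le\Lambda$, some $t_k$ with $k=O(\ln n)$ is negative. Summing the steps and using $B\ge h^2$, we get

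$$e(s_0)\lesssim h^{9/4}+h^{5/4}\sqrt B+\eta B\ln n\lesssim h^{1/4}B.\qquad◻$$

## 10 Finale

*Proof of the Main Theorem.* We begin with (i). By Lemmas 7.1 and 7.2, we can fix $c_1$ so that the two mixtures $\int P_{t,\xi}^n\,d\Pi$, $t\in\{0,1\}$, are within TV distance $1/10$.

Let $d$ be either $d_H$ or $d_T$, and put $r=d(F_0,F_1)$. In the first case $r\ge\varepsilon$. In the second case $r\gtrsim\varepsilon/w$, because the bump has a slope of this order and $F_0$ is horizontal near it.

No output is within $r/3$ of both curves. So for some $t$ and $\xi$, under $P_{t,\xi}^n$ the output is within $r/3$ of $F_t$ with probability at most $0.55$. With $n$ fixed, Lemma 6.2 provides a $C^\infty$ curve $F\in\mathcal F(\Lambda)$ with $d(F,F_t)\le r/12$ whose $n$-sample law is within TV distance $1/10$ of $P_{t,\xi}^n$. On $F$, the error exceeds $r/4$ with probability at least $0.35$. Since $\varepsilon=c_1n^{-3/4}$ and $\varepsilon/w=c_1n^{-7/12}$, this proves (i).

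We turn to (ii). By Lemmas 5.1 and 5.2, the samples come from a band that is consistent with probability at least $1-n^{-2}$. In that event $G_0$ exists, and $d_H(F,G_0)\le B_0$ by Lemma 8.1. The numbers $B_0,B_1,B_2$ lie in $[h^2,h]$. Applying Lemmas 9.2 and 9.3 three times shows that, with probability at least $1-4n^{-2}$, all refinements are feasible and

$$d_H(F,G_3)\le B_3=O(h^{9/4}).$$

Write $F$ as a graph $b$ over $G_3$. By the mean value theorem, every arc of length $h^{1/2}$ has a point where $b'=O(h^{7/4})$. Lemma 8.3 then gives $\theta=O(h^{7/4})$ everywhere. The inscribed polygon is a graph over $G_3$, so it is simple. It adds $O(h^4)$ to the position error and $O(h^2)$ to the tangent error. Since $h^{9/4}=(\ln n/n)^{3/4}$ and $h^{7/4}=(\ln n/n)^{7/12}$, this proves (ii). ◻

*Remark.* When $\alpha=0$ the amplitude cannot be randomized, and the construction gives a weaker bound. Take $g\equiv1$, $w=n^{-1/5}$, and $\varepsilon=c_1n^{-4/5}$. The two limit laws have supports that differ in area $O(w\varepsilon)$, and densities that differ by $O(\varepsilon/w^2)$ over the bump. Their squared Hellinger distance is $O(w\varepsilon+\varepsilon^2/w^3)=O(c_1/n)$. The proof of (i) then gives lower bounds of order $n^{-4/5}$ and $n^{-3/5}$ in the model of [6]. We do not claim that (ii) is optimal for $\alpha=0$.

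## 11 Conclusion

A closed curve of bounded length can be reconstructed with vanishing error under uniform normal noise of fixed amplitude $\delta f^\alpha$, where $\delta\le1/4$. For every $0<\alpha\le1$, the best worst-case exponents are $3/4$ for position and $7/12$ for tangents. Knowing how the amplitude depends on $f$ does not improve them, since our algorithm attains them for all bands.

The upper and lower bounds differ by the factors $\ln^{3/4}n$ and $\ln^{7/12}n$, and we have no polynomial-time algorithm with these rates. We have also not tracked the dependence on $\delta$ and $\Lambda$. The curves in Section 6 have rapidly varying curvature, so better exponents may be possible under a uniform bound on $\kappa'$. The corresponding problem for surfaces, which is the setting of [7], remains open.

## Appendix

### Proof of Lemma 5.1

The function $f$ is 1-Lipschitz. It is at most $\Lambda$, because the center of a largest inscribed disk lies on the medial axis. Also $2\pi\le\int|\kappa|\le L\le\Lambda$. These facts give all the conditions except the bound on $(a^2/2)''$.

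Fix $s_0$ and a medial axis point $q$ nearest to $\gamma(s_0)$. The function $D(s)=\|\gamma(s)-q\|^2$ is at least $f(s)^2$, with equality at $s_0$, and $D''(s_0)\le2+2f|\kappa|\le4$. Since $D\ge1$ and $0\le\alpha\le1$, the function $\delta^2D^\alpha/2$ touches $a^2/2$ from above at $s_0$ with second derivative at most $2\delta^2<1/2$.

This holds at every $s_0$. So subtracting an affine function from $a^2/2-s^2/4$ never produces an interior local minimum, and hence $a^2/2-s^2/4$ is concave. ◻

### Proof of Lemma 5.2

The region of the true band contains all the samples. For each $u\in\{-1,0,1\}$, the pair $(s,z-ua(s))$ has a bounded density on a bounded set, and the boxes are rectangles in these coordinates. Apply Bernstein's inequality to the $O(n^4)$ rectangles whose corners lie on a grid of mesh $\Theta(1/n)$. Every rectangle lies between two grid rectangles, the inner one possibly empty, whose probabilities differ by $O(1/n)=O(h^3)$. A union bound gives (1) for all boxes. ◻
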